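# Group-specific factors and the cost of positive semidefiniteness in a latent mixed Gaussian copula model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent mixed Gaussian copula model splits the latent correlation matrix of each group into a low-rank part and a common part. Estimators of these matrices are usually required to be positive semidefinite. We find the exact asymptotic cost of this requirement for the mean squared error of a single entry. We assume that the dimension $p$ is polynomially larger than the sample size $n$, that the variables form finitely many classes with shared margins and loadings, and that the common part is sparse and nearly diagonal. The minimax risk is then asymptotically the value of a semidefinite program, and a rank-based estimator attains it. Without the constraint, the error is $O(1/n)$. With it, a binary or ordinal class raises the error to order $\log(p/n)/n$. For truncated variables, the error is $\{\log(p/n)\}^{1/(1+2d^2)+o(1)}/n$, where $d$ is the largest distance, over groups, from the origin to the convex hull of their standardized loadings. Analyzing groups jointly can therefore improve the rate of convergence.

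**KEYWORDS**

latent Gaussian copula model, minimax lower bound, positive semidefinite estimation, truncated variables, variation decomposition

## 1 | INTRODUCTION

Multi-omics studies record continuous, binary, ordinal, and zero-inflated measurements on a modest number of subjects. A correlation matrix estimated from such data has two uses. Its entries are read individually, for example as the association between two genetic markers. The whole matrix is also passed to procedures that need it to be positive semidefinite (PSD). We ask how well one estimator can serve both purposes.

Fan *et al.* (2017) estimated latent correlations of binary and continuous variables by transforming Kendall's $\tau$. Quan *et al.* (2018) treated ordinal variables, and Yoon *et al.* (2020) treated truncated ones. Liu *et al.* (2022) combined the four types and wrote the latent correlation matrix of group $g$ as $R_g=\Lambda_g\Lambda_g^T+\Sigma_U$. They projected the estimate of $R_g$ onto the PSD cone and constrained the estimate of $\Sigma_U$ to be PSD.

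Existing guarantees for such projections concern matrix norms. Zhao *et al.* (2014) showed that projection in the maximum norm retains the rate $(\log p/n)^{1/2}$. Wegkamp and Zhao (2016) considered general norms, and Hansen (2026) studied the aggregate squared error of the nearest correlation matrix. These results do not say whether a given entry can keep its parametric rate. Logarithmic conflicts between individual and aggregate accuracy are known in function estimation (Cai *et al.*, 2007). The closest analogue is due to Abowd *et al.* (2021), who showed that nonnegativity inflates the per-query error of private data releases.

We prove a lower bound for all PSD estimators in the model of Liu *et al.* (2022). Under Conditions (C1)–(C3) below, it is exact, including the constant. Although the unknown entries belong to the common component, their risk is governed by the group-specific factors, which determine the subjects that lose little information to ties. For truncated variables this produces a continuum of rates.

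Section 2 gives the bound, a matching estimator, and the rates. Section 3 contains examples, and Section 4 discusses limitations. All proofs are in the Supporting Information.

## 2 | METHODOLOGY

We observe $n$ independent subjects. Subject $i$ has an observed group label $g_i$, which takes each of finitely many values with fixed positive probability. Given $g_i=g$, it has an unobserved factor $F_i\sim N(0,\mathbf I_{r_g})$. Each variable $j$ belongs to a class $a\in\{1,\dots,T\}$, and we observe

$$X_{ij}=h_{g_i,a}(\lambda_{g_i,a}^TF_i+\sigma_aU_{ij}),\qquad \|\lambda_{g,a}\|^2+\sigma_a^2=1. \tag{1}$$

Here $U_i\sim N(0,\Gamma)$ is independent of $\xi_i=(g_i,F_i)$, and $\Gamma$ is a correlation matrix. Write $\sigma_j=\sigma_a$ for $j$ in class $a$. Then $R_g=\Lambda_g\Lambda_g^T+\Sigma_U$, with $(\Sigma_U)_{jk}=\sigma_j\sigma_k\Gamma_{jk}$.

Fix $\delta>0$ and an integer $s\ge1$, and put $L=\log(p/n)$. We assume the following.

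- **(C1)** $n^{1+\delta}\le p\le n^{1/\delta}$.
- **(C2)** Each class has at least $\delta p$ variables. The number $T$, the loadings, the scales $\sigma_a>0$, and the margins $h_{g,a}$ are fixed. Each margin is nondecreasing and nonconstant.
- **(C3)** Each row of $\Gamma$ has at most $s$ nonzero off-diagonal entries, all bounded in absolute value by $n^{-1/2}\log n$.

The risk of an estimator of $\Gamma$ is

$$\operatorname{risk}(\tilde\Gamma)=\sup_{\Gamma}\max_{j,k}\ n\,\mathbb E(\tilde\Gamma_{jk}-\Gamma_{jk})^2,$$

with the supremum taken over (C3). For estimators of $\Sigma_U$ or $R_g$, we use the same definition after dividing the $(j,k)$ error by $\sigma_j\sigma_k$.

### 2.1 | Lower bound for positive semidefinite estimators

For $j$ in class $a$, define

$$\psi_{ij}=\mathbb E(U_{ij}\mid X_{ij},\xi_i),\qquad \kappa_a(\xi_i)=\mathbb E(\psi_{ij}^2\mid\xi_i),\qquad \iota_{ab}=\mathbb E(\kappa_a\kappa_b).$$

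The number $\kappa_a\in(0,1]$ is the fraction of information retained after grouping (Cox, 1957), computed given the factor. It equals one for a continuous variable.

Call a $T\times T$ matrix function $C(\xi)$ *feasible* if it is PSD-valued and $\mathbb EC_{aa}\le1$ for every $a$. Let $\beta_{ab}(C)=\mathbb E(\sqrt{\kappa_a\kappa_b}\,C_{ab})$, and set

$$\Psi(L)=\inf_{C\text{ feasible}}\ \max_{a,b}\Big[\mathbb EC_{ab}^2+\frac{2L}{\iota_{ab}}\{1-\beta_{ab}(C)\}^2\Big]. \tag{2}$$

The function $C$ weights the subjects. The first term is a variance, and the second is a squared bias due to attenuation. Since $\mathbb EC_{ab}^2\ge\beta_{ab}^2$ and $C=0$ is feasible, we have $2L/(2L+1)\le\Psi(L)=O(L)$.

**Theorem 1.** *Under (C1)–(C3), every PSD estimator of $\Gamma$, $\Sigma_U$, or $R_g$ has risk at least $\{1-o(1)\}\Psi(L)$. This holds even if the loadings and margins are known and $\Gamma$ has at most one nonzero pair of off-diagonal entries.*

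The bound carries over to any larger model. In particular, it applies to the estimators of Liu *et al.* (2022), however they are tuned.

The key step is Lemma A2. It shows that the conditional mean of a typical entry, given its two data columns, is nearly an inner product of bounded vectors computed separately from those columns. Such an inner product must attenuate small correlations.

### 2.2 | A rank-based estimator attaining the bound

We start from a weighted Gram matrix and correct its attenuation only for entries that are clearly nonzero. The correction has the limited-translation form of Efron and Morris (1971).

Fix $\varepsilon>0$ and let $\tau=(1+\varepsilon)\sqrt{2L}$. Let $\chi$ be a smoothed soft-threshold function: it is odd, vanishes on $[-\tau,\tau]$, satisfies $|\chi(z)-z|\le\tau+1$, and has its first three derivatives bounded uniformly in $n$.

Let $J$ be $\Phi^{-1}$ clipped at $\pm(\log n)^{1/4}$. Let $\{\varphi_l\}$ be the multilinear hat functions on a grid of mesh $1/\lceil L^4\rceil$ in $[0,1]^T$. They form a partition of unity.

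**ALGORITHM 1** Estimation of the common correlation matrix

1. For each subject $i$ and class $a$, let $\hat H$ be the empirical distribution function of $\{X_{ij}:j\in a\}$. Set
$$x_{ij}=\int_0^1J\{(1-y)\hat H(X_{ij}-)+y\hat H(X_{ij})\}\,dy.$$
Let $v_{ia}$ be the average of $x_{ij}^2$ over $j\in a$, capped at one.

2. Set aside $\lceil\sqrt n\rceil$ subjects. In (2), replace the law of $\kappa=(\kappa_1,\dots,\kappa_T)$ by the empirical law of their vectors $v_i$. Minimize over $C=\sum_l\varphi_lC_l$, where each $C_l$ is PSD with trace at most $L^4$, subject to $\mathbb EC_{aa}\le1-2/L$. Retain $C$ and the empirical values $\hat\beta_{ab}$ and $\hat\iota_{ab}$.

3. Using the other $N$ subjects, compute for $j\in a$ and $k\in b$
$$W_{jk}=\frac1N\sum_i\frac{C_{ab}(v_i)\,x_{ij}x_{ik}}{\sqrt{(v_{ia}+L^{-4})(v_{ib}+L^{-4})}},\qquad z_{jk}=\frac{\sum_ix_{ij}x_{ik}}{\sqrt{N\hat\iota_{ab}}}.$$
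For $j\ne k$, put $B_{jk}=(1-\hat\beta_{ab})\chi(z_{jk})/\sqrt{N\hat\iota_{ab}}$ and $P_{jk}=W_{jk}+B_{jk}$. Put $B_{jj}=0$ and $P_{jj}=1$.

4. Return a correlation matrix nearest to $P$ in the maximum norm, as in Zhao *et al.* (2014). If some $\hat\iota_{ab}=0$, return the identity instead.

**Theorem 2.** *Under (C1)–(C3), Algorithm 1 has risk at most $\{(1+\varepsilon)^2+o(1)\}\Psi(L)$. Hence the minimax risk of PSD estimators of $\Gamma$ is $\{1+o(1)\}\Psi(L)$. Without the PSD requirement, the minimax risk is at most $\max_{a,b}\iota_{ab}^{-1}+o(1)$.*

The algorithm needs the class labels, but not the loadings or margins. When the loadings are known, rescaling its output and adding $\Lambda_g\Lambda_g^T$ gives the same minimax risk for $\Sigma_U$ and $R_g$.

### 2.3 | Rates for the four types of variables

A margin is *continuous* if it is strictly increasing. It is *ordinal* if it takes finitely many values, which includes the binary case. It is *truncated* if it is constant below a cutoff and strictly increasing above it.

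**Theorem 3.** *Suppose that each class has one of these types, the same in all groups.*

*(a) If all classes are continuous, then $\Psi(L)\to1$.*

*(b) If some class is binary or ordinal, then $\Psi(L)\asymp L$.*

*(c) In the remaining case, let*
$$d=\max_g\operatorname{dist}\big(0,\ \operatorname{conv}\{\lambda_{g,a}/\sigma_a:a\text{ truncated}\}\big).$$
*If $d=0$, then $\Psi(L)\asymp L$. If $d>0$, then $\Psi(L)=L^{1/(1+2d^2)+o(1)}$.*

For one class, (2) has an explicit solution. Its weights have the positive-part form familiar from Sacks and Ylvisaker (1978).

**Proposition 1.** *Let $T=1$ and $\mathbb P(\kappa<1)>0$. For large $L$,*
$$\Psi(L)=\max_{0\le y\le1}\frac{(1-y)^2}{\mathbb E\kappa^2/(2L)+\mathbb E(\kappa-y)_+^2}.$$
*If $\kappa^*=\operatorname{ess\,sup}\kappa<1$, then $\Psi(L)/L\to2(1-\kappa^*)^2/\mathbb E\kappa^2$.*

## 3 | EXAMPLES

Each example assumes (C1)–(C3) and gives the minimax risk of PSD estimators. The unconstrained minimax risk is bounded in every case.

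- **Model 1: binary variables.** Take one class with zero loadings, cut at the median. Then $\kappa=2/\pi$, and the risk is asymptotic to $2(\pi/2-1)^2L$.

- **Model 2: truncated variables.** Take one class with communality $\rho=\|\lambda\|^2$. Then $d^2=\rho/(1-\rho)$, and the risk is $L^{(1-\rho)/(1+\rho)+o(1)}$ for every cutoff. Every exponent in $(0,1]$ occurs.

- **Model 3: joint and separate analysis.** Take two truncated classes and one factor. Let the loadings be $(1,-1)/\sqrt2$ in group 1 and $(1,1)/\sqrt2$ in group 2. In a sample from group 1 alone, the risk has order $L$. If group 2 makes up any fixed positive fraction of the sample, the risk is $L^{1/3+o(1)}$. Liu *et al.* (2022) observed a benefit of joint analysis in simulations. In this example it changes the rate.

- **Model 4: a cost that pairs do not reveal.** Take one group and three truncated classes, with nonzero planar loadings of equal length at mutual angles of $120^\circ$. Any two classes alone have $d>0$ and an exponent below one. The three together have $d=0$ and risk of order $L$.

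## 4 | DISCUSSION

Under (C1)–(C3), no change of bridge function, projection, or penalty can bring a PSD estimator asymptotically below $\Psi(L)$. If individual correlations are of interest, there is therefore a reason to report unconstrained estimates alongside the PSD matrix.

The upper bound is more restricted than the lower bound. It relies on finitely many known classes and a nearly diagonal common component. We do not determine the exact risk when every variable has its own margin, when residual correlations are large, or when $p/n$ is bounded. The results are asymptotic, and the logarithmic factors may be modest in a particular study.

## SUPPORTING INFORMATION

We write $x\lesssim y$ for $x\le O(1)y$, and $x\prec y$ for $|x|\le n^{o(1)}y$. The letter $c$ denotes a positive constant that may change between uses. Constants may depend on $\varepsilon$ and the fixed model parameters. By (C1), $L\asymp\log n$.

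### Appendix A | Proof of Theorem 1

The first two lemmas use separation, symmetrization, and contraction. Related sampling results appear in Rudelson and Vershynin (2007), Barak *et al.* (2011), and Nenadov and Verlinde (2026).

**Lemma A1.** *Let $\zeta_1,\dots,\zeta_m$ be independent square-integrable elements of a separable Hilbert space. With $M$ ranging over finite-rank operators of Hilbert–Schmidt norm at most one,*
$$\mathbb E\sup_M\sum_j(\|M\zeta_j\|-\mathbb E\|M\zeta_j\|)\le\Big(2\pi\sum_j\mathbb E\|\zeta_j\|^2\Big)^{1/2}.$$

*Proof.* Let $Z=\sup_{\|y\|\le1}\sum_j(|\langle y,\zeta_j\rangle|-\mathbb E|\langle y,\zeta_j\rangle|)$. With independent random signs $\epsilon_j$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb EZ\le2\mathbb E\Big\|\sum_j\epsilon_j\zeta_j\Big\|\le2\Big(\sum_j\mathbb E\|\zeta_j\|^2\Big)^{1/2}.$$
For a centered Gaussian vector $y$ with covariance $M^*M$, we have $\|M\zeta\|=\sqrt{\pi/2}\,\mathbb E_y|\langle y,\zeta\rangle|$ and $\mathbb E\|y\|\le1$. The supremum in the lemma is therefore at most $\sqrt{\pi/2}\,Z$. ∎

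**Lemma A2.** *Let $Y_1,\dots,Y_p$ be independent. Let $A$ be a random PSD matrix with diagonal at most $\omega\le2$, and put $\bar A_{jk}=\mathbb E(A_{jk}\mid Y_j,Y_k)$. For each $j\ne k$ there is a kernel $K_{jk}=\langle u(Y_j),v(Y_k)\rangle$, with $\|u\|^2,\|v\|^2\le\omega$, such that the errors $\Delta_{jk}=\|\bar A_{jk}-K_{jk}\|_2$ satisfy $\sum_{j\ne k}\Delta_{jk}^2\lesssim p$.*

*Proof.* By scaling, take $\omega=1$. Fix disjoint sets $\mathcal J,\mathcal K$ of size $m=\lfloor p/2\rfloor$. All sums run over $j\in\mathcal J$ and $k\in\mathcal K$. Give arrays $w=(w_{jk}(Y_j,Y_k))$ the inner product $m^{-2}\sum\mathbb Ew_{jk}w'_{jk}$.

Let $\mathcal S$ be the set of arrays $\langle u_j(Y_j),v_k(Y_k)\rangle$, where the maps take values in a Euclidean unit ball of any finite dimension. Taking direct sums shows that $\mathcal S$ is convex.

Let $\|w\|\le1$. Since $A$ is a Gram matrix,
$$m^2\langle\bar A,w\rangle\le\mathbb E\sup_{\|v_k\|\le1}\sum_j\Big\|\sum_kv_kw_{jk}\Big\|.$$
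Condition on $(Y_k)_{k\in\mathcal K}$ and apply Lemma A1 to $\zeta_j=(w_{jk})_k$. The matrix with columns $v_k$ has Hilbert–Schmidt norm at most $\sqrt m$. We may thus replace each summand by its expectation over $Y_j$, at a total cost of at most $\sqrt{2\pi}\,m^{3/2}$.

The resulting supremum is at most $\sup_u\sum_k\|M_u\zeta'_k\|$, where $\|u_j\|\le1$,
$$\zeta_k'=(w_{jk}(\cdot,Y_k))_j,\qquad M_uf=\sum_j\mathbb E\{u_j(Y_j)f_j(Y_j)\}.$$
To see this, take $u_j$ in the direction of $\sum_kv_kw_{jk}$.

Again $\|M_u\|_{\rm HS}\le\sqrt m$, so Lemma A1 replaces these summands by their expectations at the same cost. Taking $v_k(Y_k)$ in the direction of $M_u\zeta'_k$ gives
$$\langle\bar A,w\rangle\le\sup_{K\in\mathcal S}\langle K,w\rangle+2\sqrt{2\pi/m}.$$
By separation, the squared distance from $\bar A$ to $\mathcal S$ is at most $8\pi/m$. Optimizing the kernel separately for each pair can only reduce the error. Averaging over $(\mathcal J,\mathcal K)$ finishes the proof. ∎

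For the next lemma, let $(U_i,V_i)$, $i\le n$, be independent standard normal pairs with correlation $t$ under $\mathbb P_t$, where $|t|\le1/4$. We observe $Y=(h_i(U_i))_i$ and $Y'=(h_i'(V_i))_i$.

Let $\psi_i=\mathbb E\{U_i\mid h_i(U_i)\}$ have variance $\kappa_i$, and define $\psi_i'$ and $\kappa_i'$ likewise. Let $\ell_t$ be the likelihood ratio of $(Y,Y')$ relative to $\mathbb P_0$. Let $S_i$ be the score at $t$ of the $i$th observed pair.

**Lemma A3.** *Let $K=\langle u(Y),v(Y')\rangle$ with $\|u\|^2,\|v\|^2\le\omega\le2$, and put $\tilde c_i=\mathbb E_0(K\psi_i\psi_i')$. The following hold with absolute constants.*

*(a) For positive numbers $k_i\ge\kappa_i$ and $k_i'\ge\kappa_i'$, $\ \sum_i|\tilde c_i|/\sqrt{k_ik_i'}\le\omega-\mathbb E_0K$.*

*(b) $\mathbb E_tK-\mathbb E_{-t}K=2t\sum_i\tilde c_i+O(|t|^3)$. For constants $w_i$,*
$$\mathbb E_t\Big(K\sum_iw_iS_i\Big)=\sum_iw_i\tilde c_i+O(|t|\max_i|w_i|).$$

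*(c) For $|y|\le1$, $\ \mathbb E_t(K-y)^2\le2\mathbb E_0(K-y)^2+O(t^2)$.*

*(d) For $0<x<1$, $\ \log\mathbb E_0\ell_t^{1+x}\le\frac12x(1+x)t^2\sum_i\kappa_i\kappa_i'+O(n|t|^3)$.*

*(e) $\mathbb E_tS_i^4\lesssim1$ and $\mathbb E_tS_i^2\le\kappa_i\kappa_i'+O(|t|^{1/2})$.*

*Proof.* We have $\tilde c_i=\langle\mathbb E\psi_iu,\mathbb E\psi_i'v\rangle$. Bessel's inequality bounds the sum in (a) by
$$\{(\omega-\|\mathbb Eu\|^2)(\omega-\|\mathbb Ev\|^2)\}^{1/2}\le\omega-\langle\mathbb Eu,\mathbb Ev\rangle.$$

Give pair $i$ its own correlation $t_i$. By Mehler's formula (Janson, 1997),
$$\mathbb EK=\sum_\alpha\langle u_\alpha,v_\alpha\rangle\prod_it_i^{\alpha_i},$$
where $u_\alpha$ and $v_\alpha$ are orthonormal Hermite coefficients. The coefficients of this series have absolute sum at most $\omega$, and the coefficient of $t_i$ is $\tilde c_i$. Its odd part and its derivative in direction $w$ give (b).

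The same expansion applies to $K^2=\langle u\otimes u,v\otimes v\rangle$. Hence $(\mathbb E_t+\mathbb E_{-t})(K-y)^2=2\mathbb E_0(K-y)^2+O(t^2)$, which gives (c).

The $m$th orthonormal Hermite polynomial has $L^3$ norm at most $2^{m/2}$. Mehler's formula and conditioning therefore show that the likelihood ratio $f_i$ of one observed pair satisfies
$$f_i=1+t\psi_i\psi_i'+O(t^2)\ \text{ in }L^3(\mathbb P_0),\qquad \partial_tf_i=\psi_i\psi_i'+O(|t|)\ \text{ in }L^2(\mathbb P_0).$$
Part (d) follows by applying to $y=f_i-1$ the inequality
$$(1+y)^{1+x}\le1+(1+x)y+\tfrac12x(1+x)y^2+|y|^3,\qquad y\ge-1.$$

The score $S_i$ is a conditional expectation of the Gaussian score, so its fourth moment is bounded. The event $\{f_i<1-|t|^{1/2}\}$ has $\mathbb P_t$-probability $O(|t|)$, so it contributes $O(|t|^{1/2})$ to $\mathbb E_tS_i^2$. Its complement contributes at most $\mathbb E_0(\partial_tf_i)^2/(1-|t|^{1/2})$. This proves (e). ∎

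*Proof of Theorem 1.* A PSD estimator of $\Gamma$ or $\Sigma_U$ gives a PSD estimator of $R=R_g$ with the same risk. So let $\tilde R$ be a PSD estimator of $R$ with risk $r$. Since $\Psi(L)=O(L)$, we may assume $r\lesssim L$.

Fix $\varepsilon\in(0,1)$. For classes $a,b$, define $t>0$ by
$$nt^2\iota_{ab}=2(1-\varepsilon)L.$$
For distinct $j\in a$ and $k\in b$, we use $\Gamma=\mathbf I$ and the two alternatives whose only nonzero off-diagonal pair is $\Gamma_{jk}=\pm t$. These satisfy (C3) for large $n$. Write $\mathbb E_0$ and $\mathbb E_{\pm t}$ for the corresponding expectations given $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. Let $R^0$ be the value of $R$ at $\Gamma=\mathbf I$.

**Step 1: bounding the diagonal.** Put $\omega=1+1/L$, $D_j=1(\tilde R_{jj}\le\omega)$, and $A_{jk}=D_jD_k\tilde R_{jk}$. Then $A$ is PSD with diagonal at most $\omega$. Under each hypothesis,
$$|A_{jk}-R_{jk}|\le|\tilde R_{jk}-R_{jk}|+1-D_jD_k,\qquad \mathbb P(D_jD_k=0)\lesssim L^3/n. \tag{3}$$
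Define $\Theta_{jk}^2=(\mathbb E_0+\mathbb E_t+\mathbb E_{-t})(A_{jk}-R^0_{jk})^2$. By (3), $\mathbb E\Theta_{jk}^2\lesssim L^3/n$.

Given $\boldsymbol\xi$, the data columns are independent under $\Gamma=\mathbf I$, so Lemma A2 applies. For every $\boldsymbol\xi$, the average of $\Delta_{jk}^2$ over pairs from classes $a,b$ is $O(1/p)$. We use the kernels only at fixed $\boldsymbol\xi$, so no measurable choice of them is needed.

**Step 2: extracting a weight function.** Put $c_i^{jk}=\mathbb E_0(A_{jk}\psi_{ij}\psi_{ik})$ and $\kappa_a^+=\kappa_a+L^{-4}$. Let $m_{ab}=(\kappa_a^+\kappa_b^+)^{1/2}$, and abbreviate $m_i=m_{ab}(\xi_i)$. Define
$$C^\circ_{ab}(x)=\frac{1}{\sigma_a\sigma_b\,m_{ab}(x)}\operatorname*{ave}_{j\in a,\,k\in b}\sum_i\mathbb E(c_i^{jk}\mid\xi_i=x).$$
This matrix is PSD because $A$ is. The terms with $j=k$ contribute $O(n/p)$ uniformly in $x$. We may therefore use averages over distinct pairs below, with errors $O(n^{-c})$.

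For $j\ne k$, let $\tilde c_i^{jk}$ be the coefficients of $K_{jk}$ in Lemma A3. Bessel's inequality gives
$$\sum_i(c_i^{jk}/m_i)^2\le\Theta_{jk}^2,\qquad \sum_i|c_i^{jk}-\tilde c_i^{jk}|/m_i\le\sqrt n\,\Delta_{jk}. \tag{4}$$
The first bound implies $\mathbb E(C^\circ_{ab})^2\lesssim L^3$.

For $j,k$ in the same class $a$, we have $\mathbb E_0K_{jk}\ge1-\sigma_a^2-\Theta_{jk}-\Delta_{jk}$. Lemma A3(a) and (4) then give
$$\mathbb EC^\circ_{aa}\le1+O(1/L).$$

Let $C=C^\circ1(\operatorname{tr}C^\circ\le L^5)$ and $\beta^\circ_{ab}=\mathbb E(m_{ab}C^\circ_{ab})$. The second-moment bound gives $\mathbb E|C_{ab}-C_{ab}^\circ|\lesssim L^{-2}$. Hence $\beta_{ab}(C)=\beta_{ab}^\circ+O(L^{-2})$.

**Step 3: passing to the alternatives.** Given $\boldsymbol\xi$, the other columns are independent of columns $j,k$, and their law is the same under all three hypotheses. Thus the same function $\bar A_{jk}$ is the conditional mean under each.

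By Hoeffding's inequality, $n^{-1}\sum_i\kappa_a(\xi_i)\kappa_b(\xi_i)\le\iota_{ab}+n^{-1/4}$ except with probability $e^{-2\sqrt n}$. When this bound holds, Markov's inequality and Lemma A3(d) with $x=\varepsilon/2$ give
$$\mathbb P_{\pm t}\{\ell_{\pm t}>e^{(1-\varepsilon/2)L}\}\lesssim e^{-\varepsilon^3L/4}.$$
On the displayed event, use Hölder's inequality and Lemma A3(c). On its complement, change measure to $\mathbb P_0$. This yields
$$\|\bar A_{jk}-K_{jk}\|_{L^{4/3}(\mathbb P_{\pm t})}\lesssim e^{(1-\varepsilon/2)L/2}\Delta_{jk}+n^{-c}(\Theta_{jk}+t). \tag{5}$$
Since $p=ne^L$, averaging the right side over pairs and then over $\boldsymbol\xi$ gives $O(n^{-1/2-c})$.

**Step 4: combining bias and variance.** Draw a uniform sign $\eta$ and take $\Gamma_{jk}=\eta t$. With the scores evaluated at $\eta t$, put
$$\vartheta=\sqrt n\,t(1-\beta^\circ_{ab}),\qquad w_i=\frac{C_{ab}(\xi_i)}{m_i},\qquad Q=\frac1{\sqrt n}\sum_iw_iS_i-\vartheta\eta.$$
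Let $V_{ab}=\mathbb EC_{ab}^2+\vartheta^2$. Given $(\boldsymbol\xi,\eta)$, the scores are independent and centered. By Lemma A3(e), their variances are at most $m_i^2$ for large $n$. Hence $\mathbb EQ^2\le V_{ab}$, and the conditional $L^4$ norm of $Q$ is uniformly $\prec1$.

Since $R_{jk}=R_{jk}^0+\eta t\sigma_a\sigma_b$, Lemma A3(b) gives
$$\mathbb E\{(K_{jk}-R_{jk})Q\mid\boldsymbol\xi\}=\frac1{\sqrt n}\sum_iw_i\tilde c_i^{jk}+\vartheta t\Big(\sigma_a\sigma_b-\sum_i\tilde c_i^{jk}\Big)+O(n^{-1+o(1)}).$$
Replace $K_{jk}$ by $\bar A_{jk}$ using (5), and replace $\tilde c_i^{jk}$ by $c_i^{jk}$ using (4). Then average over pairs and over $\boldsymbol\xi$. The exceptional values of $\boldsymbol\xi$ in Step 3 contribute less than any power of $1/n$. Because $\mathbb E(C_{ab}C_{ab}^\circ)=\mathbb EC_{ab}^2$, we obtain
$$\sqrt n\operatorname{ave}\mathbb E\{(A_{jk}-R_{jk})Q\}=\sigma_a\sigma_bV_{ab}+O(n^{-c}).$$
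By (3) and Hölder's inequality, the left side is at most $\sigma_a\sigma_b\sqrt{rV_{ab}}+n^{-1/4+o(1)}$. Thus $V_{ab}\le r+o(1)$ for all $a,b$.

Dividing $C$ by $1+O(1/L)$ makes it feasible and changes each $\beta_{ab}$ by $O(1/L)$. Therefore
$$\sqrt{\Psi(L)}\le\sqrt{r/(1-\varepsilon)}+o(1).$$
Since $\Psi(L)$ is bounded away from zero and $\varepsilon$ is arbitrary, the theorem follows. ∎

### Appendix B | Proof of Theorem 2

"With high probability" means that the failure probability is smaller than every power of $1/n$, uniformly over (C3). A quantity is *negligible* if it is smaller than every power of $1/L$. By (C3), we can color the variables with $s+1$ colors so that columns of one color are independent given $\boldsymbol\xi$.

**Step 1: ideal scores.** Replace $\hat H$ by the true distribution function of $X_{ij}$ given $\xi_i$. The resulting ideal score is $\mathbb E\{J(\Phi(U_{ij}))\mid X_{ij},\xi_i\}$, and it is centered given $\xi_i$. Its conditional variance and its conditional covariance with $U_{ij}$ both differ negligibly from $\kappa_a(\xi_i)$, because clipping changes $U_{ij}$ negligibly in $L^2$.

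The Lipschitz constant of $J$ is $\prec1$. Apply the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities within each color. With high probability, all $x_{ij}$ and $v_{ia}$ are within $p^{-1/2}n^{o(1)}$ of the ideal scores and their conditional variances.

**Step 2: the weights.** Take a feasible $C^*$ with objective at most $\Psi(L)+o(1)$. Put
$$C_l=\mathbb E\{\varphi_l(\kappa)C^*\}/\mathbb E\varphi_l(\kappa),$$
and replace $C_l$ by zero if it is undefined or its trace exceeds $L^4$.

By Jensen's inequality, passing from $C^*$ to $\sum_l\varphi_lC_l$ increases neither $\mathbb EC_{ab}^2$ nor $\mathbb EC_{aa}$. It changes $\beta_{ab}$ by $O(L^{-2})$, for two reasons. The function $\sqrt{\kappa_a\kappa_b}$ oscillates by $O(L^{-2})$ on the support of each $\varphi_l$. Also, the discarded expected trace is at most $L^{-4}\mathbb E(\operatorname{tr}C^*)^2\lesssim L^{-3}$. Multiplying by $1-3/L$ therefore leaves the objective at most $\{1+o(1)\}\Psi(L)$.

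With high probability, the empirical law used by the algorithm is at negligible Wasserstein distance from the law of $\kappa$. This follows from Step 1 and Hoeffding's inequality on a grid whose mesh is any fixed power of $1/L$. The allowed weight functions have sup norms and Lipschitz constants polynomial in $L$, so the empirical and population programs differ negligibly. The selected $C$ thus satisfies
$$\mathbb EC_{aa}\le1-\frac{2-o(1)}L,\qquad \mathbb EC_{ab}^2+\frac{2L}{\hat\iota_{ab}}(1-\hat\beta_{ab})^2\le\{1+o(1)\}\Psi(L). \tag{6}$$
The errors in $\hat\beta_{ab}$ and $\hat\iota_{ab}$ are also negligible.

Condition on the subjects set aside, and assume these bounds hold. From now on, $x_{ij}$ and $v_{ia}$ denote the ideal scores and variances. By Step 1, this changes $P$ by $O(n^{-1/2-c})$ in the maximum norm, with high probability.

**Step 3: the error of $P$.** For $j\ne k$, Mehler's formula gives
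$$\mathbb EW_{jk}=\Gamma_{jk}\{\hat\beta_{ab}+O(L^{-2})\},\qquad N\operatorname{var}(W_{jk})\le\mathbb EC_{ab}^2+o(1).$$
With $\mu=\sqrt{N\hat\iota_{ab}}\,\Gamma_{jk}$, it also gives $\mathbb E(z_{jk}-\mu)^2=1+o(1)$. Since $\sqrt n|\Gamma_{jk}|\lesssim L$,
$$\sqrt N(P_{jk}-\Gamma_{jk})=\sqrt N(W_{jk}-\mathbb EW_{jk})+\frac{1-\hat\beta_{ab}}{\sqrt{\hat\iota_{ab}}}\{\chi(z_{jk})-\mu\}+o(1).$$
Replacing $\chi(z_{jk})$ by $\chi(\mu)$ costs $O(|1-\hat\beta_{ab}|)=o(\sqrt{\Psi(L)})$ in $L^2$. Using $|\chi(\mu)-\mu|\le\tau+1$ and (6), we obtain
$$n\,\mathbb E(P_{jk}-\Gamma_{jk})^2\le\{(1+\varepsilon)^2+o(1)\}\Psi(L). \tag{7}$$

**Step 4: the square of the correction.** We claim that, with high probability,
$$\max_j(B^2)_{jj}\lesssim n^{-c},\qquad \max_{j\ne k}|(B^2)_{jk}|\lesssim n^{-1/2-c}. \tag{8}$$
In $(B^2)_{jk}=\sum_lB_{jl}B_{kl}$, at most $2s$ indices $l\notin\{j,k\}$ have $\Gamma_{jl}\ne0$ or $\Gamma_{kl}\ne0$. By Hoeffding's inequality, their terms are $\prec1/n$ with high probability.

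For the remaining $l$, condition on $\boldsymbol\xi$ and columns $j,k$. Then $(z_{jl},z_{kl})$ is a sum of $N$ independent centered vectors, each of norm $\prec n^{-1/2}$. With high probability over the conditioning, Hoeffding's inequality shows that both variances are $1+o(1)$. For $j\ne k$, it also shows that the covariance is $\prec n^{-1/2}$.

Put $f(z)=e^{\tau(|z|-\tau)}$ and $q=e^{-(1+\varepsilon)L}$. Let $Z$ be either coordinate of the sum, possibly with one term removed and any others replaced by centered Gaussian vectors of the same covariance. Expanding the moment generating function gives
$$\mathbb Ef(Z)\le2\exp[-\tau^2+\{1+o(1)\}\tau^2/2]\le q.$$
Every fixed positive integer power of $|\chi|$, or of the absolute value of one of its first three derivatives, is $O(f)$. Thus the third derivatives of $\chi(z)\chi(z')$ are $O\{f(z)+f(z')\}$. Also, $f(z+y)\le f(z)e^{\tau|y|}$.

Let $j\ne k$, and replace the summands by Gaussian vectors one at a time. By Taylor's theorem, the total change in $\mathbb E\{\chi(z_{jl})\chi(z_{kl})\}$ is $\prec qn^{-1/2}$. For the Gaussian pair $(Z,Z')$, oddness of $\chi$ and Mehler's formula give
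$$|\mathbb E\chi(Z)\chi(Z')|\le|\operatorname{corr}(Z,Z')|\,\|\chi(Z)\|_2\|\chi(Z')\|_2\prec qn^{-1/2}.$$
The conditional mean of the sum over the remaining $l$ is therefore $\prec(p/n)qn^{-1/2}=e^{-\varepsilon L}n^{-1/2}$. For $j=k$, it is $O(pq/n)=O(e^{-\varepsilon L})$.

For each fixed $m\ge2$, we have $\mathbb E|B_{jl}B_{kl}|^m\lesssim qn^{-m}$. Rosenthal's inequality, applied within each color, bounds the $m$th absolute central moment of the sum by a constant times
$$(pq/n^2)^{m/2}+pq\,n^{-m}\le(e^{-\varepsilon L}/n)^{m/2}+n^{1-m}.$$
Markov's inequality with large $m$ and a union bound prove (8).

**Step 5: the projection.** The matrix $W$ is PSD, and hence so is
$$W+L^{-1}(\mathbf I+LB/2)^2=W+B+L^{-1}\mathbf I+LB^2/4.$$
By (6), (8), and Hoeffding's inequality, with high probability its diagonal is at most one and its off-diagonal entries are within $O(n^{-1/2-c})$ of those of $P$. Raising its diagonal to one gives a correlation matrix.

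The output of the algorithm is therefore within $O(n^{-1/2-c})$ of $P$ with high probability. Its entrywise error never exceeds two, so (7) gives the stated risk. Theorem 1 and $\varepsilon\downarrow0$ give the minimax value.

Finally, consider the unconstrained estimator with unit diagonal and off-diagonal entries $z_{jk}/\sqrt{N\hat\iota_{ab}}$, clipped to $[-1,1]$. By Steps 1–3, its risk is at most $\max_{a,b}\iota_{ab}^{-1}+o(1)$. ∎

### Appendix C | Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* In case (a), $\kappa_a=1$ for all $a$, and direct minimization gives $\Psi(L)=2L/(2L+1)$.

For the other cases, let $D=\max_a(1-\kappa_a)$ and $G(x)=\mathbb P(D\le x)$. We first show that
$$\Psi(L)\asymp\inf_{0<x\le1}\{1/G(x)+Lx^2\}. \tag{9}$$
The upper bound follows by taking $C_{ab}=1(D\le x)/G(x)$ for all $a,b$.

For the lower bound, let a feasible $C$ have objective $V$, and put $y=\sqrt{V/(2L)}$. Then $|1-\beta_{ab}|\le y$ for all $a,b$. If $y>(16T)^{-2}$, then $V\gtrsim L$, and the choice $x=1$ in (9) suffices.

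Otherwise, write $C_{ab}=\langle u_a,u_b\rangle$ and use norms in $L^2(\xi)$. We have
$$\mathbb E\{(1-\kappa_a)C_{aa}\}\le y,\qquad \|\sqrt{\kappa_a}u_a-\sqrt{\kappa_b}u_b\|^2\le2y.$$
The first inequality gives $\|u_a-\sqrt{\kappa_a}u_a\|^2\le y$, so $\|u_a-u_1\|\le4\sqrt y$. With $x=16T^2y\le1$, it also gives $\|u_a1(1-\kappa_a>x)\|\le1/(4T)$. Consequently,
$$\|u_11(D>x)\|\le T\{1/(4T)+4\sqrt y\}\le1/2.$$
Since $\mathbb EC_{11}\ge1-y$, we get $\mathbb E\{C_{11}1(D\le x)\}\ge1/2$. The Cauchy–Schwarz inequality yields $V\ge\mathbb EC_{11}^2\ge1/\{4G(x)\}$. Also $V=2Ly^2\gtrsim Lx^2$. This proves (9).

For an ordinal class with at most $m$ levels, $1-\kappa_a$ is at least the smallest mean squared error of an $m$-valued approximation to $N(0,1)$. That error is positive. Thus $G$ vanishes near zero, and (9) gives (b).

For a truncated class with latent cutoff $\Delta_{g,a}$, put $y_a=(\lambda_{g,a}^TF-\Delta_{g,a})/\sigma_a$. Then
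$$1-\kappa_a=\Phi(-y_a)\operatorname{var}(U\mid U\le-y_a).$$
As a function of $y_a$, this is continuous and positive, and it tends to one at $-\infty$. At $+\infty$ its logarithm is asymptotic to $-y_a^2/2$. Hence, as $x\downarrow0$, the event $\{D\le x\}$ lies between two events of the form $\{\min_ay_a\ge y\}$ with $y\sim\sqrt{2\log(1/x)}$. The minimum is over truncated classes.

Fix a group. Let $\nu$ be the point of its convex hull nearest the origin, and let $d_g=\|\nu\|$. Since $\nu$ is a convex combination, $\min_ay_a\le\nu^TF+O(1)$. If $d_g=0$, the event $\{\min_ay_a\ge y\}$ is therefore empty for large $y$. If $d_g>0$, its probability is at most $\exp[-\{1+o(1)\}y^2/(2d_g^2)]$.

Conversely, $\nu^T\lambda_{g,a}/\sigma_a\ge d_g^2$ for every truncated class. When $d_g>0$, the event thus contains a unit ball centered at $\{y+O(1)\}\nu/d_g^2$, which gives a matching lower bound on its probability.

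It follows that $G$ vanishes near zero if $d=0$, and that $G(x)=x^{1/d^2+o(1)}$ if $d>0$. Substitution in (9) gives (c). ∎

*Proof of Proposition 1.* Write $\iota=\mathbb E\kappa^2$. For feasible $C$ and $0\le y\le1$,
$$1-y\le1-\beta(C)+\mathbb E\{(\kappa-y)_+C\}.$$
By the Cauchy–Schwarz inequality, $(1-y)^2$ is at most the objective in (2) multiplied by $\iota/(2L)+\mathbb E(\kappa-y)_+^2$.

For large $L$, continuity provides a $y\in(0,1)$ with $\mathbb E\{(1-\kappa)(\kappa-y)_+\}=\iota/(2L)$. Both inequalities are equalities for $C=(\kappa-y)_+/\mathbb E(\kappa-y)_+$. This proves the formula.

Finally, $\beta(C)\le\kappa^*$ for every feasible $C$. The normalized indicator of $\{\kappa>\kappa^*-\varepsilon\}$ has $\beta\ge\kappa^*-\varepsilon$ and a second moment that does not depend on $L$. Letting $L\to\infty$ and then $\varepsilon\downarrow0$ gives the limit. ∎
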